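\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\VE}{V_{E}}
\newcommand{\VA}{V_{A}}
\newcommand{\VR}{V_{R}}
\newcommand{\vw}{\mathrm{v_{win}}}
\newcommand{\vl}{\mathrm{v_{lose}}}
\newcommand{\Red}{\mathfrak{R}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\title{A short proof of the reduction\\ from parity games to simple stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Fijalkow turn a finite $2$-player parity game into a simple
stochastic game by letting each move end the play with a small probability.
Under three assumptions on these probabilities, they show that Eve wins the
parity game exactly from the vertices of value at least $\frac12$.
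We give a short proof of this theorem, with the same construction, assumptions
and constants. It consists in applying one inequality between neighbouring
values, first along a path and then around a cycle.
No determinacy theorem is used; memoryless determinacy of finite parity games
comes out as a consequence.
\end{abstract}

\noindent{\bf Keywords.}
\emph{Parity games, simple stochastic games, reductions, memoryless determinacy.}

\section{Introduction}

\noindent{\bf Parity games and simple stochastic games.}
In a game on a graph, two players called Eve and Adam build an infinite path,
each choosing the next edge at the vertices he or she owns.
In a parity game the vertices carry integer priorities, and Eve wants the least
recurring priority to be even.
In a simple stochastic game~\cite{Con92} some vertices belong to chance, and
Eve wants to make a visit to a target as likely as possible.

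\medskip\noindent{\bf The direct reduction.}
Games of the first kind can be translated into games of the second kind by way
of mean-payoff and discounted-payoff games~\cite{Pur95,Jur98,ZP96}.
Chatterjee and Fijalkow~\cite{CF11} do it in one step.
A move to a vertex $v$ ends the play with probability $P_v$, in favour of Eve
if the priority of $v$ is even and of Adam if it is odd.
Their main theorem says that if the $P_v$ are small and decrease fast enough
with the priority (assumptions $(A_0)$--$(A_2)$ below), then Eve wins the
parity game if and only if her value in the stochastic game is at least
$\frac12$.
Their proof invokes memoryless determinacy for both games, fixes a pair of
memoryless strategies, and analyses the resulting random walk lap by lap.

\medskip\noindent{\bf Our results.}
We prove the same theorem (Theorem~\ref{thm:main}) without determinacy and
without analysing a random walk.
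We start from the values of the stochastic game and let the players of the
parity game move greedily with respect to them.
Every edge that Adam's greedy strategy allows satisfies a linear inequality.
Along a path, this inequality shows that a value of at most $\frac12$ cannot
grow to $\frac35$.
Around a cycle won by Eve, it shows that some value is at least $\frac35$.
So Adam wins from every vertex of value at most $\frac12$, and the case of Eve
is symmetric.

We then recover the polynomial-time reduction of~\cite{CF11}
(Theorem~\ref{thm:size}).
For a game with $n$ vertices and $m$ edges its output has $O(m \log n)$ bits,
provided that the probabilities $2^{-k}$ and $1-2^{-k}$ are stored through the
exponent $k$. The bound in~\cite{CF11} needs such a convention too.

\section{Definitions}

\noindent{\bf Arenas.}
A \emph{stochastic arena} is a finite directed graph $(V,E)$ without dead ends,
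whose vertices are divided into those of Eve ($\VE$), those of Adam ($\VA$) and
random ones ($\VR$).
Each $z \in \VR$ comes with a probability distribution $\delta(z)$ on its
successors.
The arena is a \emph{$2$-player arena} if $\VR$ is empty.
Its \emph{size} is the number of bits used to list the graph, the partition and
the distributions.

\medskip\noindent{\bf Plays and strategies.}
A \emph{play} is an infinite path.
A \emph{strategy} of a player maps each finite path ending at one of that
player's vertices to a successor of this vertex.
It is \emph{memoryless} if only the last vertex matters.
A starting vertex $z$ and strategies $\sigma$ of Eve and $\tau$ of Adam define
a probability measure $\Pro_z^{\sigma,\tau}$ on plays.

\medskip\noindent{\bf Parity games.}
A \emph{parity game} is a $2$-player arena $G$ with priorities
$p : V \to \mathbb{N}$.
We call a vertex \emph{even} or \emph{odd} according to its priority.
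Eve wins a play if the least priority that occurs infinitely often in it is
even, and Adam wins it otherwise.
A player \emph{wins from} $s$ if he or she has a strategy such that all plays
from $s$ consistent with it are won by that player.
The two players cannot both win from $s$, as one sees by letting their
strategies meet.

\medskip\noindent{\bf Simple stochastic games.}
A \emph{simple stochastic game} is a stochastic arena with two absorbing
vertices $\vw$ and $\vl$, the \emph{sinks}.
Writing $\Reach(\vw)$ for the set of plays that visit $\vw$, we define the
\emph{value} of a vertex $z$ as
\[
\val(z) = \sup_\sigma \inf_\tau \Pro_z^{\sigma,\tau}(\Reach(\vw)).
\]
The game has the \emph{stopping property} if a sink is reached almost surely,
whatever the starting vertex and the strategies.

\section{The direct reduction and its proof}

Throughout this section, $G$ is a parity game with graph $(V,E)$ and priorities
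$p$. The construction and the assumptions are those of~\cite{CF11}.

\medskip\noindent{\bf Construction of the stochastic arena.}
Fix a number $P_v \in (0,1)$ for each $v \in V$.
To obtain $\Red(G)$, add the two sinks to $G$ and subdivide each edge $(u,v)$
by a random vertex, also written $(u,v)$.
From there the play continues to $v$ with probability $1-P_v$.
With probability $P_v$ it goes to $\vw$ if $v$ is even, and to $\vl$ if $v$ is
odd.

\medskip\noindent{\bf Assumptions on the transition function.}
We require
\begin{equation}
\sum_{v \in V} P_v \le \frac16, \tag{$A_0$}
\end{equation}
and, for every $v \in V$,
\[
\sum_{\substack{u \text{ odd}\\ p(u) > p(v)}} P_u \le \frac23\, P_v
\quad (A_1),
\qquad\qquad
\sum_{\substack{u \text{ even}\\ p(u) > p(v)}} P_u \le \frac23\, P_v
\quad (A_2).
\]

\medskip\noindent{\bf Equations for the values.}
Set $b_v = 1$ if $v$ is even and $b_v = 0$ if $v$ is odd.
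All we need to know about the values is that they satisfy the usual one-step
equations~\cite{Sha53,Con92}.
We include the verification to show that it involves no determinacy.

\begin{property}\label{prop:eq}
The values $x_v = \val(v)$ in $\Red(G)$ of the vertices $v \in V$ satisfy
\begin{equation}\label{eq:bellman}
x_u =
\begin{cases}
\displaystyle\max_{v : (u,v) \in E} \big((1-P_v)\,x_v + P_v\, b_v\big)
  & \text{if } u \in \VE,\\[2ex]
\displaystyle\min_{v : (u,v) \in E} \big((1-P_v)\,x_v + P_v\, b_v\big)
  & \text{if } u \in \VA.
\end{cases}
\end{equation}
\end{property}

\begin{proof}
Let $z$ be a vertex of $\Red(G)$ other than a sink.
A strategy from $z$ consists of a first move, if the player owns $z$, and of a
separately chosen continuation for each successor $w$ of $z$.
Let $g_w$ be what Eve's continuation guarantees from $w$, that is, its infimum
probability of reaching $\vw$ over Adam's replies.
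Her guarantee from $z$ is then the $g_w$ of the successor she picks,
$\min_w g_w$, or $\sum_w \delta(z)(w)\, g_w$, according as $z$ is hers, Adam's
or random.
Each $g_w$ is at most $\val(w)$, and she can bring all of them arbitrarily
close to these bounds at once.
So $\val(z)$ is respectively the maximum, the minimum or the weighted average
of the $\val(w)$.
In particular, the random vertex $(u,v)$ has value $(1-P_v)x_v + P_v b_v$, and
\eqref{eq:bellman} follows.
\end{proof}

\medskip\noindent{\bf From values to winning strategies.}
Given a solution of~\eqref{eq:bellman}, call a memoryless strategy in $G$
\emph{greedy} if at each vertex of its player it picks an edge attaining the
maximum or minimum in~\eqref{eq:bellman}.
Both players have greedy strategies.

\begin{property}\label{prop:greedy}
Assume $(A_0)$--$(A_2)$, let $x \in [0,1]^V$ satisfy~\eqref{eq:bellman}, and
let $s \in V$.
If $x_s \le \frac12$, every greedy strategy of Adam wins $G$ from $s$.
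If $x_s \ge \frac12$, every greedy strategy of Eve wins $G$ from $s$.
\end{property}

\begin{proof}
Exchanging the players and replacing $p$, $b$, $x$ by $p+1$, $1-b$, $1-x$
preserves~\eqref{eq:bellman} and swaps $(A_1)$ with $(A_2)$.
Hence it suffices to prove the first claim.

Let $x_s \le \frac12$, and consider a play from $s$ in which Adam follows a
greedy strategy. Each edge $(u,v)$ of the play satisfies
\begin{equation}\label{eq:edge}
x_u \ \ge\ (1-P_v)\,x_v + P_v\, b_v ,
\end{equation}
since $x_u$ is the maximum of such terms when $u \in \VE$, and equality holds
when $u \in \VA$.

\smallskip\noindent\emph{Along a path.}
Every vertex $v$ of the play is the end of a simple path
$s = v_0, v_1, \dots, v_k = v$ made of edges of the play.
Dropping the last term of~\eqref{eq:edge}, we get
\[
\frac12 \ \ge\ x_s \ \ge\ x_v \prod_{i=1}^k (1-P_{v_i})
\ \ge\ x_v \Big(1 - \sum_{i=1}^k P_{v_i}\Big).
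\]
The sum omits $P_s > 0$, so it is less than $\frac16$ by $(A_0)$.
Therefore $x_v < \frac35$.

\smallskip\noindent\emph{Around a cycle.}
Suppose that Eve wins the play.
Among the vertices visited infinitely often, let $c$ have least priority; it is
even.
The edges used infinitely often contain a simple cycle $C$ through $c$,
possibly a loop.
Let $P_{\mathrm{even}}$ and $P_{\mathrm{odd}}$ be the sums of $P_v$ over the
even and over the odd vertices of $C$.
The odd vertices of $C$ have priority greater than $p(c)$, so $(A_1)$ gives
$P_{\mathrm{odd}} \le \frac23 P_c \le \frac23 P_{\mathrm{even}}$.
Now write~\eqref{eq:edge} as $P_v b_v \le P_v x_v + (x_u - x_v)$ and sum over
the edges of $C$.
The differences $x_u - x_v$ cancel, which leaves
\[
P_{\mathrm{even}} \ \le\ \sum_{v \in C} P_v\, x_v
\ <\ \frac35\,(P_{\mathrm{even}} + P_{\mathrm{odd}})
\ \le\ P_{\mathrm{even}} .
\]
This is absurd, so Adam wins the play.
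\end{proof}

By the two properties, Eve wins from $s$ if $\val(s) \ge \frac12$.
Otherwise Adam wins from $s$, and so Eve does not.
Moreover, after any history in $\Red(G)$, the play is in a sink two moves later
with probability at least $\min_v P_v > 0$.
This gives the stopping property, and we have proved
\cite[Theorem~2]{CF11}.

\begin{theorem}\label{thm:main}
Let $G$ be a finite $2$-player parity game, and let the numbers
$P_v \in (0,1)$ satisfy $(A_0)$--$(A_2)$.
Then $\Red(G)$ is a simple stochastic game with the stopping property, and for
every $s \in V$, Eve wins $G$ from $s$ if and only if $\val(s) \ge \frac12$ in
$\Red(G)$.
\end{theorem}

\medskip\noindent{\bf Transition probabilities.}
It remains to choose the $P_v$.
Let $n = |V|$ and $m = |E|$, so that $n \le m \le n^2$.
List the vertices as $w_1, \dots, w_n$ by nondecreasing priority and put
\[
P_{w_i} = 2^{-2i-1}.
\]
The total is less than $\frac18 \cdot \frac43 = \frac16$, which is $(A_0)$.
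Every vertex of priority greater than $p(w_i)$ comes after $w_i$, and
$\sum_{j > i} P_{w_j} \le \frac13 P_{w_i}$, so $(A_1)$ and $(A_2)$ hold.

The arena $\Red(G)$ has $n+m+2$ vertices and $3m+2$ edges.
Its $2m$ transition probabilities have the form $2^{-k}$ or $1-2^{-k}$ with
$k \le 2n+1$.
Written as a fraction of binary integers, each takes $O(n)$ bits.
In \emph{exponent notation}, where we store $k$ in binary and one bit telling
the two forms apart, each takes $O(\log n)$ bits.
We obtain \cite[Theorem~3]{CF11}.

\begin{theorem}\label{thm:size}
With these probabilities, written in either notation, $\Red$ reduces $2$-player
parity games to simple stochastic games in polynomial time.
In exponent notation, $\Red(G)$ has size $O(|E| \cdot \log |V|)$.
\end{theorem}

A succinct notation is implicit in~\cite{CF11}, where $O(\log n)$ bits are
counted for a probability $2^{-j}$ with $j$ of order $n$.
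No choice of the $P_v$ avoids it.
Indeed, on a cycle $w_1, \dots, w_n$ with $p(w_i) = i$, the assumptions force
$P_{w_i} \le (2/3)^i$.
Fractions or plain binary expansions then take $\Omega(n^2)$ bits in total,
although $m = n$.

\section{Related work}

We first compare the argument with earlier analyses of the reduction, and then
indicate where its ingredients come from.

\subsection{Earlier proofs of the reduction}

\noindent{\bf The original proof.}
In~\cite{CF11}, memoryless determinacy of both games is used to restrict
attention to a path followed by a cycle.
Six families of events and six intermediate properties then give the
probability of surviving the path, the probability of stopping in each lap, and
the sum of the resulting series.
Our use of $(A_0)$ on a simple path and of $(A_1)$ on a simple cycle
corresponds to Properties~5 and~6 there, and both proofs rest on
$\frac56 \cdot \frac35 = \frac12$.
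The two determinacy theorems, the conditional probabilities and the series are
all replaced by inequality~\eqref{eq:edge}.
This is possible because~\eqref{eq:edge} holds whatever the opponent does, so
the opponent need not be memoryless.
The $\mathrm{UP} \cap \mathrm{coUP}$ bounds that close~\cite{CF11} do not
depend on the direct reduction, and we do not revisit them.

\smallskip\noindent{\bf Stochastic parity games.}
Berthon, Katoen and Zhou~\cite{BKZ25} extend the reduction to parity games with
random vertices, using smaller stopping probabilities; a similar gadget appears
in the work of Hahn, Schewe, Turrini and Zhang~\cite{HSTZ16}.
The proof in~\cite{BKZ25} keeps the original plan.
It fixes two memoryless strategies, then bounds the probability of entering a
bottom component and that of winning inside it.
Our proof concerns $2$-player parity games only.

\subsection{Discounting, potentials and determinacy}

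\noindent{\bf Discounted games.}
System~\eqref{eq:bellman} describes a discounted game whose discount factor
depends on the vertex.
Reading strategies off such equations goes back to Shapley~\cite{Sha53}.
Parity games were obtained as limits of games with several discount factors by
de~Alfaro, Henzinger and Majumdar~\cite{AHM03} and by Gimbert and
Zielonka~\cite{GZ06}.
The latter authors also showed that optimal strategies carry over when the
factors are suitably close to~$1$~\cite{GZ10}.

A recent preprint of Comin~\cite{Com26}, building on work of OpenAI, presents
polynomial-time algorithms for parity games that also use greedy strategies of
a discounted game.
Their correctness is argued there through mean payoff and memoryless
determinacy.
Such algorithms make the mere existence of a polynomial-time reduction
immediate, but they do not give Theorem~\ref{thm:main}, which is a statement
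about the values of $\Red(G)$.

\smallskip\noindent{\bf Potentials.}
Summing edge inequalities around a cycle so that a potential cancels is a
classical device for mean-payoff games; see Gurvich, Karzanov and
Khachiyan~\cite{GKK88}.
Our contribution is the observation that the values of $\Red(G)$ can serve as
the potential, and that $(A_0)$--$(A_2)$ then suffice as they stand, with no
passage to a limit.

\smallskip\noindent{\bf Memoryless determinacy.}
Admissible probabilities exist for every finite parity game.
Properties~\ref{prop:eq} and~\ref{prop:greedy} therefore show that each vertex
is won by one of the players, and that each player has a single memoryless
strategy winning from all vertices that he or she wins.
This classical theorem has other elementary proofs, such as~\cite{BSV04}.
Here it follows from the proof of the reduction instead of being used in it.

\end{document}
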